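\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\crit}{\mathit{crit}}
\newcommand{\co}[1]{\overline{#1}}

\title{On the number of learned constraints needed\\ for conflict-free ASP solving in temporal domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romero, Schaub and Strauch showed that the nogoods learned for an internal temporal program can be reused at all time steps, horizons and instances.
We ask whether such learning can be finished.
The \emph{learning curve} of a program gives, for each $n$, the least number of reusable nogoods over its atoms whose shifted copies make unit propagation complete up to horizon $n$, so that no sequence of decisions leads to a conflict.
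We prove that every learning curve is eventually constant, or polynomially bounded and at least linear, or exponential.
Deciding whether it is bounded, and whether it is polynomially bounded, are both EXPSPACE-complete.
A bounded curve may need a doubly exponential horizon to settle, at a triply exponential value, and never more.
For planning encodings that allow idle steps, either nogoods over two adjacent steps suffice or no finite set does.
The Blocks World with three blocks is already exponential.
On the other hand, every program over $m$ atoms has a polynomial-size translation with $2m+1$ new atoms for which finitely many nogoods suffice, provided that an added clock is assumed to start at zero.
In the worst case, $\Omega(m)$ new atoms are necessary for this.

\medskip\noindent
\emph{Keywords:} Answer Set Solving, Temporal Reasoning, Nogood Learning, Propagation Completeness
\end{abstract}

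\section{Introduction}\label{sec:intro}

Temporal problems in Answer Set Programming (ASP) rarely come alone.
One description of the dynamics is solved for many horizons, initial states and goals.
Romero, Schaub and Strauch~\cite{rss} showed how to let all these calls share what they learn.
If the program is \emph{internal}, then each learned nogood remains correct when it is shifted in time, and it may be added to every later call.

This suggests that a solver could learn a domain once and for all.
At a fixed horizon there are only finitely many nogoods, and a solver that has all of them never backtracks.
Across horizons there are infinitely many, but now every learned nogood also has infinitely many copies.
We study whether finitely many can be enough and, if not, how many are needed.
We require the absence of conflicts under all decisions, and allow any correct nogoods over the atoms of the program.
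Our lower bounds therefore hold for every scheme of learning such nogoods.
They are not bounds on the running time of a single call.

Section~\ref{sec:example} illustrates the question, and Section~\ref{sec:background} fixes notation.
In Section~\ref{sec:curves} we define learning curves and reduce them to certain assignments, called gaps.
Section~\ref{sec:growth} shows that only three kinds of growth occur.
In Section~\ref{sec:when} we determine the complexity of telling them apart, and turn to planning encodings.
Section~\ref{sec:translation} shows that, given an assumption on the initial step, a linear number of auxiliary atoms makes learning finite, and that this is optimal.
Section~\ref{sec:conclusion} concludes.
All proofs are in Appendix~\ref{sec:proofs}.

Copying learned clauses along time goes back to bounded model checking~\cite{shtrichman}, and was brought to ASP by \emph{ginkgo}~\cite{ginkgo}.
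In planning, constraints between distant steps were proposed in~\cite{londex}, and their effect on propagation was analyzed in~\cite{sideris}.
Propagation completeness is due to Bordeaux and Marques-Silva~\cite{bms}.
The work closest to ours is that of Ku\v{c}era and Savick\'y~\cite{ks}, who prove exponential lower bounds for particular families of formulas and relate propagation completeness to Horn functions.
We classify all families that arise by unrolling a temporal program.
For this we combine their Horn view with the canonical basis of Guigues and Duquenne~\cite{gd,wild} and with finite automata.
Our boundedness problem resembles testing whether a regular language is defined by short forbidden factors, of which two versions are PSPACE-complete~\cite{cai,amarilli}.
Those lower bounds do not transfer directly, because a program chooses only the total assignments, while propagation has to handle all partial ones.
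To our knowledge, neither the classification nor its complexity has been studied before.

\section{An example}\label{sec:example}

Consider first a lamp $x$ that is toggled by an action $a$.
Four nogoods express $x_t = x_{t-1}\oplus a_t$.
They entail exponentially many minimal nogoods, which relate $x_0$ and $x_n$ to the parity of the actions in between.
Yet none of these has to be learned.
Two consecutive transitions share a single atom, so whatever one of them implies about the other is a literal, and unit propagation passes it on.

The \emph{Blocks World}, the introductory example of~\cite{rss}, behaves differently.
We use the encoding given there, in the version with at most one action per step.
A state consists of fluents and of the action, if any, that produced them.
Fluents persist unless an action changes them.
\begin{center}\small
\begin{tabular}{lll}
\toprule
action & requires and deletes & adds\\
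\midrule
\texttt{pick\_up(X)} & \texttt{handempty, clear(X), ontable(X)} & \texttt{holding(X)}\\
\texttt{put\_down(X)} & \texttt{holding(X)} & \texttt{handempty, clear(X), ontable(X)}\\
\texttt{unstack(X,Y)} & \texttt{handempty, clear(X), on(X,Y)} & \texttt{holding(X), clear(Y)}\\
\texttt{stack(X,Y)} & \texttt{holding(X), clear(Y)} & \texttt{handempty, clear(X), on(X,Y)}\\
\bottomrule
\end{tabular}
\end{center}
Let $S_0$ be the situation with blocks \texttt{a}, \texttt{b}, \texttt{c} on the table.
Let $S_{ab}$ arise from $S_0$ by putting \texttt{a} on \texttt{b}, and $S_{bc}$ by putting \texttt{b} on \texttt{c}.
Suppose that the decisions of the solver leave exactly $S_{ab}$ and $S_{bc}$ possible at some step.
Then \texttt{pick\_up(b)} cannot come next.
No literal at that step records this, since every fluent literal common to $S_{ab}$ and $S_{bc}$ also holds in $S_0$.

Now let the decisions divide the following steps into rounds of two, each ending with an empty hand.
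A round of type $0$ permits only \texttt{unstack(a,b)} followed by \texttt{stack(a,b)}.
A round of type $1$ permits only \texttt{pick\_up(a)} followed by \texttt{put\_down(a)}.
Both permit doing nothing, and neither changes the situation.
So \texttt{pick\_up(b)} is still impossible after $k$ rounds, and the solver needs a nogood to see this.
But a nogood that does not distinguish the two types of some round also permits \texttt{unstack(a,b)} followed by \texttt{put\_down(a)}, which leads to $S_0$.
We will see that, as a result, $\Omega(2^k)$ nogoods are needed.
This leads to our question:
\begin{itemize}
\item[] \emph{For which temporal programs can a solver finish learning, and how much is there to learn when it cannot?}
\end{itemize}

\section{Background}\label{sec:background}

We follow~\cite{rss}.
Let $\A$ be a set of $m\ge1$ atoms.
A \emph{temporal program} $\Pi$ over $\A$ consists of normal rules, choice rules and integrity constraints whose bodies may also use atoms $a'$, referring to $a\in\A$ at the previous step.
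A \emph{state} is a subset of $\A$.
The \emph{transition graph} $G(\Pi)$ has an edge $(X,Y)$ if $\{a'\mid a\in X\}\cup Y$ is a stable model of $\Pi$ together with a free choice of the primed atoms.
Its nodes are the endpoints of its edges.
The solutions at horizon $n$ are the paths $(X_0,\dots,X_n)$ that agree with the assumed initial and final situations.

The program is \emph{internal} if every node has a predecessor and a successor.
Given a partial assignment $I$, call a node \emph{initial} if it agrees with $I$ and has a successor.
The program is \emph{internal wrt $I$} if all initial nodes are reachable from cycles, and all nodes reachable from them have a successor.

\emph{Literals} have the form $\T a_t$ or $\F a_t$, and $\co\sigma$ is the complement of $\sigma$.
An \emph{assignment over $[0,n]$} is a set of literals with steps in $[0,n]$ and without complementary pairs.
We also read it as a word with $n+1$ letters, each of them a partial assignment to $\A$.
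A \emph{factor} is a contiguous subword.
States and paths are identified with total assignments.
A \emph{nogood} is an assignment that solutions must not contain.
Its \emph{degree} is the difference between its last and first step, and its \emph{shifts} arise by adding one integer to all steps.

The \emph{core} of $G(\Pi)$ is the subgraph induced by the nodes that lie on two-way infinite paths.
We call its finite paths \emph{traces}.
If $\Pi$ is internal, all solutions are traces.
If it is internal wrt $I$, all solutions that start in $I$ are traces.
We assume that the core is nonempty, since otherwise there are no solutions at large horizons.

A nogood is \emph{valid} if no trace contains it.
As traces can be extended in both directions, validity depends neither on the horizon nor on shifts.
Valid nogoods capture what can be learned.
Every resolvent over atoms of the unrolled program is valid.
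Conversely, a valid nogood placed far from both ends of a long horizon is entailed, because the middle of a long path lies in the core.

A program is \emph{flat} if it consists of the rules $\{a\}\leftarrow{}$ for $a\in\A$ and of integrity constraints.
Its constraints are then its nogoods, and its atoms are the only variables of the solver.
For other programs, solvers add variables for rule bodies; we do not consider nogoods over those.
We describe flat programs by conditions that have short conjunctive normal forms.
A \emph{static} condition is imposed on both the previous and the current state.
(The syntax of~\cite{rss} requires a current atom in each constraint, which is met by splitting on any atom.)

\section{Learning curves and gaps}\label{sec:curves}

For a set $S$ of literals over $[0,n]$, let $\cl(S)$ be the intersection of all traces of length $n$ that contain $S$, or the set of all literals over $[0,n]$ if there is none.
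This is a closure operator.
An assignment $\alpha$ is \emph{closed} if $\cl(\alpha)=\alpha$.
Equivalently, $\alpha\cup\{\sigma\}$ lies in a trace whenever $\co\sigma\notin\alpha$.
The closed assignments are the intersections of nonempty sets of traces.
Hence factors and intersections of closed assignments are closed.

An assignment $\alpha$ \emph{triggers} a nogood $\delta$ \emph{at} $\sigma\in\delta$ if $\delta\setminus\{\sigma\}\subseteq\alpha$ and $\co\sigma\notin\alpha$.
This means that $\delta$ is unit or violated.
If $\delta$ is valid, then $\co\sigma\in\cl(\delta\setminus\{\sigma\})$, so closed assignments trigger no valid nogood.
For a set $\Gamma$ of valid nogoods, let $\Gamma[0,n]$ consist of all their shifts that fit into $[0,n]$.
We call $\Gamma$ \emph{complete at $n$} if every non-closed assignment over $[0,n]$ triggers a nogood of $\Gamma[0,n]$.
This is propagation completeness~\cite{bms}, and it has the usual operational meaning.

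\begin{proposition}\label{prop:conflict}
Let $\Gamma$ be a set of valid nogoods such that the solutions for $\Gamma[0,n]$ are the traces of length $n$.
Then $\Gamma$ is complete at $n$ iff no sequence of decisions, interleaved with unit propagation on $\Gamma[0,n]$, leads to a conflict.
\end{proposition}

The \emph{learning curve} of $\Pi$ is the function
\[
f_\Pi(n)=\min\{\,|\Gamma| \mid \Gamma\text{ is a set of valid nogoods that is complete at }0,1,\dots,n\,\}.
\]
Each nogood is counted once, however many of its shifts are used.
To interpret $f_\Pi$, take a flat internal program and a solver that starts from its constraints, learns one nogood per conflict, and keeps all shifts forever.
By Proposition~\ref{prop:conflict}, suitable decisions force it into $f_\Pi(n)-O(1)$ conflicts on the horizons up to $n$.
With the right $f_\Pi(n)$ nogoods it meets none.

\begin{example}\label{ex:one}
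Let $\Pi_1$ be the flat internal program
\[
\{a;z\}\leftarrow\qquad
\bot\leftarrow z',\neg z\qquad
\bot\leftarrow \neg z',z\qquad
\bot\leftarrow z,a',\neg a .
\]
The atom $z$ never changes, and if it is true then $a$ persists.
For $n\ge1$, the assignment $\{\T a_0,\F a_n\}$ implies that $z$ is false, so it is not closed.
Its proper factors are closed.
Hence only a nogood of degree $n$, such as $\{\T z_0,\T a_0,\F a_n\}$, can supply the missing inference.
\end{example}

A \emph{gap of degree $n$} is a non-closed assignment over $[0,n]$ whose proper factors are closed.
Let $g(n)$ be the least size of a set of valid nogoods over $[0,n]$ such that each gap of degree $n$ triggers one of them.

\begin{proposition}\label{prop:sum}
A gap of degree $n$ triggers only those valid nogoods that have degree $n$, and $f_\Pi(n)=g(0)+\dots+g(n)$.
In particular, $f_\Pi$ is bounded iff there are finitely many gaps iff some finite set of valid nogoods is complete at all horizons.
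\end{proposition}

\section{Growth of learning curves}\label{sec:growth}

Counting gaps does not determine $g(n)$, since one nogood may handle exponentially many of them.
We therefore select representatives, adapting the construction of Guigues and Duquenne~\cite{gd,wild}.
An assignment $\alpha$ is \emph{quasi-closed} if every $S\subseteq\alpha$ satisfies $\cl(S)\subseteq\alpha$ or $\cl(S)=\cl(\alpha)$.
A gap is \emph{critical} if it is inclusion-minimal among the quasi-closed gaps with the same closure.
Let $\crit(n)$ be the number of critical gaps of degree $n$.

\begin{proposition}\label{prop:critical}
For all $n\ge 0$,
\[
\frac{\crit(n)}{m(n+1)}\;\le\; g(n)\;\le\; m(n+1)\,\crit(n).
\]
The gaps and the critical gaps form regular languages that can be computed from $\Pi$.
\end{proposition}

Up to a linear factor, minimizing the number of nogoods thus amounts to counting the words of a regular language.
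This excludes curves such as $\log n$, $\sqrt n$, $n^{\log n}$ and $2^{\sqrt n}$.

\begin{theorem}\label{thm:trichotomy}
For every temporal program $\Pi$ with nonempty core, exactly one of the following holds:
\begin{enumerate}[(i)]
\item $f_\Pi$ is eventually constant;
\item $f_\Pi(n)=\Omega(n)$ and $f_\Pi(n)\le n^{O(1)}$;
\item $n^{-O(1)}\rho^n\le f_\Pi(n)\le n^{O(1)}\rho^n$ for an algebraic number $\rho>1$ computable from $\Pi$.
\end{enumerate}
\end{theorem}

We call the curve \emph{bounded}, \emph{polynomial} or \emph{exponential} accordingly.
The lamp is bounded, and $\Pi_1$ is linear.
The atom $z$ of $\Pi_1$ blocks propagation while it is unassigned, a device that we take from~\cite{bms,ks}.
It yields all other integer exponents as well.

\begin{proposition}\label{prop:degrees}
For every $k\ge1$ there is a flat internal program with learning curve $\Theta(n^k)$.
\end{proposition}

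\section{When can a solver finish learning?}\label{sec:when}

Whether a temporal problem has a solution is a reachability question in $G(\Pi)$, and can be decided in polynomial space.
Our question is provably harder.

\begin{theorem}\label{thm:complexity}
Given a temporal program $\Pi$ with nonempty core, it is EXPSPACE-complete to decide whether $f_\Pi$ is bounded, and also whether $f_\Pi$ is polynomially bounded.
Hardness holds for flat internal programs whose curve is promised to be bounded or exponential.
\end{theorem}

For the upper bound on the second problem, we show that exponential growth always has the cause seen in Section~\ref{sec:example}.
There are two types of rounds, each preserving a missing inference, that no longer preserve it when they are confused (Lemma~\ref{lem:fork}).
For the lower bound, we modify $\Pi_1$ so that, when $z$ is true, a change is possible only after an error has been found in an encoded computation.
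The same construction shows how late learning may end.

\begin{theorem}\label{thm:late}
If a program over $m$ atoms has a bounded curve, then the curve is constant from horizon $2^{2^{O(m)}}$ on, with value at most $2^{2^{2^{O(m)}}}$.
For infinitely many $m$ there is a flat internal program over $m$ atoms, of size polynomial in $m$, whose curve is bounded, still increases at a horizon $2^{2^{\Omega(m)}}$, and reaches $2^{2^{2^{\Omega(m)}}}$.
\end{theorem}

The planning encodings recommended in~\cite[Section~6]{rss} allow steps without actions.
For them, learning cannot end late.
Let $\A$ be divided into fluents and actions, and let $X^\circ$ be the state $X$ with all actions made false.
We call $\Pi$ \emph{idling} if for every node $X$ of $G(\Pi)$:
\begin{enumerate}[(a)]
\item $X^\circ$ is a successor of $X$, and the only one without actions, and
\item $X$ and $X^\circ$ have the same successors.
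\end{enumerate}
Both domains of Section~\ref{sec:example} are idling.
Idle steps are what makes generalization sound for such encodings.
But they also stretch every gap that has an inner step.

\begin{theorem}\label{thm:idling}
Let $\Pi$ be idling.
Either the valid nogoods of degree at most $1$ are complete at all horizons, or, for all large $n$, every set that is complete at $n$ contains a nogood of degree $n$.
In the second case, degree at least $n-1$ is needed even for the assignments that make all actions false at step $0$.
\end{theorem}

The experiments of~\cite{rss} discard nogoods of degree above $10$.
For an idling program, such a limit permits completeness at all horizons only if the limit $1$ does.
Finally, we confirm the claim of Section~\ref{sec:example}.

\begin{theorem}\label{thm:blocks}
The Blocks World with any fixed number of at least three blocks has learning curve $\Omega(2^{n/2})$.
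This many nogoods are needed even for the assignments that fix the initial state to have all blocks on the table and no action.
\end{theorem}

\section{From infinite to finite learning}\label{sec:translation}

Learning curves depend on the encoding.
With one new atom per state, propagation can be made complete by nogoods of degree at most $1$, as in the known encodings of automata and decision diagrams~\cite{bacchus,abio}.
However, this takes up to $N=2^m$ atoms.
Since learned nogoods may span many steps, we can replace these $N$ atoms by one atom at $N$ consecutive steps.

Read a state as a number $x\in[0,N-1]$.
The program $\kappa(\Pi)$ extends $\Pi$ by choice rules for $2m+1$ new atoms, forming an $m$-bit clock $c$, an $m$-bit counter $s$ and a flag $h$.
Integrity constraints enforce
\[
c=c'+1,\qquad c\ne0\Rightarrow s=s'-1,\qquad c=0\Rightarrow s=x,\qquad h\Leftrightarrow s=0,
\]
where arithmetic is modulo $N$ and the last two conditions are static.
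Polynomially many constraints suffice for this.
Let $I_0$ be the assignment $c=0$.
If the clock is zero at step $t$ and the state is $x$, then within $[t,t+N-1]$ the flag is true exactly at step $t+x$.
So the single literal $\F h_{t+x}$ excludes state $x$ at step $t$.

\begin{example}
In Section~\ref{sec:example}, no literal expressed that $S_0$ was impossible.
After the translation, negative flag literals express this once in every period of the clock.
A nogood only has to carry the information from one period to the next.
\end{example}

A set $\Gamma$ of valid nogoods is \emph{complete wrt $I$} if, for all $n$, every non-closed assignment over $[0,n]$ that contains $I$ at step $0$ triggers a nogood of $\Gamma[0,n]$.

\begin{theorem}\label{thm:translation}
Let $\Pi$ be a temporal program over $m$ atoms with nonempty core.
Deleting the new atoms maps the paths, and the traces, of $\kappa(\Pi)$ that start in $I_0$ bijectively to those of $\Pi$.
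If $\Pi$ is internal wrt $I$, then $\kappa(\Pi)$ is internal wrt $I\cup I_0$.
The valid nogoods of $\kappa(\Pi)$ of degree below $2^{m+1}$ are complete wrt $I_0$.
\end{theorem}

The assumption $I_0$ is the same for all instances, like the initial assumption in the translation of~\cite[Section~7]{rss}.
The resulting set of nogoods is finite up to shifts, though it may be very large.
The number of new atoms is optimal up to a constant factor, whatever the size of the translation.

\begin{theorem}\label{thm:atoms}
For every $l\ge1$ there is a flat internal program $\Pi$ over $3l+1$ atoms with the following property.
Let $\Pi^*$ be a temporal program with $k$ additional atoms, and $I$ an assignment, such that the traces of $\Pi^*$ starting in $I$ project onto exactly the traces of $\Pi$.
If some finite set of valid nogoods of $\Pi^*$ is complete wrt $I$, then $k\ge l/4-O(\log l)$.
\end{theorem}

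\section{Conclusion}\label{sec:conclusion}

Once learned nogoods can be shifted, it makes sense to ask how much there is to learn about a temporal domain.
Measured by propagation completeness over its atoms, the amount is bounded, polynomial or exponential in the horizon, and deciding which is EXPSPACE-complete.
Idling programs finish with nogoods over adjacent steps or never, and a domain as small as three blocks is exponential.
A linear number of auxiliary atoms, with a fixed initial clock, makes the amount finite.

Two questions remain.
In the polynomial case, Proposition~\ref{prop:critical} determines the curve only within a factor $O(n)$ in each direction, and we do not know whether it is always $\Theta(n^k)$ for an integer $k$.
Also, our upper bounds say that suitable nogoods exist.
We have not shown that the conflict analysis of a particular solver finds them.

\appendix
\section{Proofs}\label{sec:proofs}

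\subsection{Gaps and growth}

\begin{proof}[Proof of Proposition~\ref{prop:conflict}]
Let $\Gamma$ be complete at $n$.
We show that the current assignment always lies in a trace.
This holds initially, and propagation with valid nogoods preserves it.
When propagation stops, nothing is triggered, so the assignment is closed and any decision preserves the property too.

Conversely, let a non-closed $\alpha$ trigger nothing.
Propagation from a subset of $\alpha$ stays inside $\alpha$, so the solver reaches $\alpha$ by deciding its literals.
Choose $\sigma$ with $\co\sigma\notin\alpha$ such that $\alpha\cup\{\sigma\}$ lies in no trace.
Decide $\sigma$ if it is unassigned, and continue arbitrarily.
A conflict must occur, since otherwise we would reach a trace.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
A nogood over $[0,d]$ of degree below $d$ lies within the steps of a proper factor.
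In a gap of degree $d$ this factor is closed, so it triggers no valid nogood.
A nogood of degree $d$ has only one shift in $[0,d]$.
Hence a set that is complete at $d$ has at least $g(d)$ nogoods of degree $d$, and $f_\Pi(n)\ge\sum_{d\le n}g(d)$.
Conversely, a shortest non-closed factor of a non-closed assignment is a gap.
So the union of optimal sets for $g(0),\dots,g(n)$ is complete at $0,\dots,n$.
The last claim follows, as $g(d)\ge1$ iff there is a gap of degree $d$.
\end{proof}

\begin{lemma}\label{lem:fool}
If $\alpha$ and $\beta$ trigger a valid nogood at the same literal, then $\cl(\alpha\cap\beta)$ is contained in neither of them.
Hence, if $\mathcal F$ is a set of non-closed assignments over $[0,n]$ with closed pairwise intersections, then $f_\Pi(n)\ge|\mathcal F|/(m(n+1)^2)$.
\end{lemma}

\begin{proof}
If both trigger $\delta$ at $\sigma$, then $\co\sigma\in\cl(\delta\setminus\{\sigma\})\subseteq\cl(\alpha\cap\beta)$ and $\co\sigma\notin\alpha\cup\beta$.
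For the bound, a nogood has at most $n+1$ shifts in $[0,n]$, each with at most $m(n+1)$ literals.
\end{proof}

\begin{lemma}\label{lem:critical}
\begin{enumerate}[(a)]
\item Every gap $\alpha$ contains a critical gap $P$ of the same degree with $\cl(P)\not\subseteq\alpha$.
\item If $P\ne Q$ are critical gaps of the same degree, then $\cl(P\cap Q)$ is contained in $P$ or in $Q$.
If neither of $P,Q$ contains the other, then $P\cap Q$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the sets $S\subseteq\alpha$ with $\cl(S)\not\subseteq\alpha$, choose one for which $C=\cl(S)$ is minimal.
Let $\beta=\alpha\cap C$.
From $S\subseteq\beta\subseteq C$ we get $\cl(\beta)=C\ne\beta$.
The set $C$ is a closed assignment or contains all literals, so the proper factors of $\beta$ are closed.
Thus $\beta$ is a gap.
For $S'\subseteq\beta$ we have $\cl(S')\subseteq C$, and by minimality $\cl(S')=C$ or $\cl(S')\subseteq\alpha\cap C$.
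So $\beta$ is quasi-closed, and it contains a critical gap with closure $C$.

(b) Let $C=\cl(P\cap Q)$.
Suppose that $C=\cl(P)=\cl(Q)$.
Then $P\cap Q$ is not closed, its proper factors are closed, and it inherits quasi-closedness from $P$ and $Q$.
Minimality gives $P=P\cap Q=Q$, a contradiction.
So we may assume $C\ne\cl(Q)$, and then $C\subseteq Q$ because $Q$ is quasi-closed.
If $C=\cl(P)$, then $P\subseteq Q$.
Otherwise also $C\subseteq P$, and $P\cap Q$ is closed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
By Lemmas~\ref{lem:fool} and~\ref{lem:critical}(b), two critical gaps never trigger a valid nogood at the same literal.
This gives the lower bound.
For the upper bound, consider each critical gap $P$.
If $P$ lies in no trace, take the nogood $P$.
Otherwise take $P\cup\{\co\tau\}$ for each of the at most $m(n+1)$ literals $\tau\in\cl(P)\setminus P$.
These nogoods are valid, and by Lemma~\ref{lem:critical}(a) each gap triggers one.

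A set of literals over $[0,n]$ is a tuple of $2m$ sets of positions.
Being a trace is a condition on adjacent positions.
A literal belongs to $\cl(S)$ iff it belongs to every trace containing $S$, which is expressible in monadic second-order logic, also relative to an interval.
Hence the definitions of gap, quasi-closed and critical are expressible in this logic.
By B\"uchi's theorem~\cite{buchi}, every language of finite words so defined is effectively regular.
\end{proof}

We use the following standard fact~\cite{syzs}.
A regular language either has polynomially many words of each length, or it includes $x\{u,v\}^*y$ for some words with $u\ne v$ and $|u|=|v|$.
In the second case, let $\rho$ be the spectral radius of the adjacency matrix of a trim deterministic automaton for it.
Then $\rho>1$, and counting walks shows that the number of words of length at most $n$ is between $\Omega(\rho^n)$ and $n^{O(1)}\rho^n$.

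\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
With finitely many gaps we are in case~(i).
Otherwise the gaps form an infinite regular language, so their degrees include an infinite arithmetic progression.
By Proposition~\ref{prop:sum}, $f_\Pi(n)=\Omega(n)$.
By Propositions~\ref{prop:sum} and~\ref{prop:critical}, $f_\Pi(n)$ is within a factor $m(n+1)$ of the number of critical gaps of degree at most $n$.
The fact above now gives (ii) or~(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degrees}]
Use atoms $z$, $a^1,\dots,a^k$ and $b^2,\dots,b^k$.
Require $z=z'$, and add the constraints
\[
\bot\leftarrow z,(a^i)',\neg a^i\quad(i\ge1),\qquad
\bot\leftarrow z,(a^{i-1})',b^i,\neg a^i\quad(i\ge2).
\]
Each state has a predecessor with all $a^i$ false and a successor with all $a^i$ true, so the program is internal.
A \emph{chain} is an assignment
$\{\T a^i_s,\T b^{i+1}_{t_{i+1}},\dots,\T b^j_{t_j},\F a^j_t\}$
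with $i\le j$, $s<t$ and $s<t_{i+1}<\dots<t_j\le t$.
There are $\Theta(d^{k-1})$ chains from step $0$ to step $d$.
An assignment without $z$-literals lies in a trace with $z$ true iff it contains no chain: make the unassigned $b$-atoms false, and make $a$-atoms true only when forced.
With $z$ false there is no restriction.

Take the two nogoods for $z=z'$, and $\delta\cup\{\T z_0\}$ for each chain $\delta$ from step $0$ to a step $d\le n$.
Let $\alpha$, at a horizon up to $n$, trigger none of their shifts.
Then $z$ is false everywhere, unassigned everywhere, or true everywhere.
In the second case $\alpha$ contains no chain.
In the third, neither does $\alpha\cup\{\sigma\}$ for any $\sigma$ with $\co\sigma\notin\alpha$.
So $\alpha$ is closed in all cases, and the curve is $O(n^k)$.

Conversely, proper subsets of a chain are closed.
So chains from $0$ to $d$ are gaps with closed pairwise intersections.
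The closure of a chain adds only literals $\F z_t$.
Hence a chain triggers a valid nogood only at some $\T z_t$, which is then the only $z$-literal of that nogood.
By Lemma~\ref{lem:fool}, different chains trigger different nogoods, and $g(d)=\Omega(d^{k-1})$.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:complexity} and~\ref{thm:late}}

Let $V$ be the set of core nodes, so $|V|\le2^m$.
The core can be computed in exponential time.
For a word $w=w_1\dots w_r$, let $M(w)$ be the set of pairs $(X_0,X_r)$ for which there is a trace $(X_0,\dots,X_r)$ with $w_t\subseteq X_t$ for $t\ge1$.
Then $M(ww')=M(w)M(w')$ under composition of relations.

For relations $R,R'$ on $V$, say that $w$ is \emph{closed between $R$ and $R'$} if $R\,M(w\cup\{\sigma\})\,R'\ne\emptyset$ for all literals $\sigma$ at positions of $w$ with $\co\sigma\notin w$.
Every core node has a predecessor in the core.
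So a word cut into pieces is closed iff each piece is closed between the relations of what precedes and what follows it.

\begin{lemma}\label{lem:nfa}
For all $R,R'$, the words that are closed between $R$ and $R'$, and those that are not, are accepted by nondeterministic automata whose states have $O(|V|)$ bits and whose transitions can be tested in time polynomial in $|V|$ and $m$.
\end{lemma}

\begin{proof}
Let $F_0$ be the range of $R$, and $F_t$ the set of core successors of $F_{t-1}$ that contain $w_t$.
Let $B_r$ be the domain of $R'$, and $B_{t-1}$ the set of core nodes with a successor in $B_t$ that contains $w_t$.
The automaton computes $F_t$, guesses $B_t$, and checks the recurrence and the final value.
Exactly one sequence of guesses passes.
The word is closed between $R$ and $R'$ iff, for each $t\ge1$, the set $F_t\cap B_t$ is nonempty and its states have exactly the literals of $w_t$ in common.
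One further bit records whether this has failed.
\end{proof}

A word is a gap iff it is not closed but becomes closed, or empty, when its first letter is removed, and also when its last letter is removed.
A product of three automata from Lemma~\ref{lem:nfa} thus accepts the gaps and has $2^{O(|V|)}$ states.
Whether its language is infinite is a reachability question, which by Savitch's theorem takes space polynomial in $|V|$ and $m$.
So boundedness is in EXPSPACE.
If the language is finite, all gaps have degree at most $d=2^{O(2^m)}$.
The curve is then constant from $d$ on, and at most $3^{m(d+1)}$, the number of assignments over $[0,d]$.
This proves the first part of Theorem~\ref{thm:late}.

A \emph{fork} consists of nonempty words $x,u,v,y$ with $|u|=|v|$ such that, for the letterwise intersection $j=u\cap v$ and the relations $E=M(u)$ and $J=M(j)$:
\begin{enumerate}[(F1)]
\item $M(v)=E=EE$, \ $EJ=JE=JJ=J$, \ $M(x)E=M(x)$, \ $E\,M(y)=M(y)$;
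\item $xuy$ is not closed;
\item $xjy$ and $x(uvj)^3uvy$ are closed.
\end{enumerate}

\begin{lemma}\label{lem:fork}
The learning curve is exponential iff there is a fork.
\end{lemma}

\begin{proof}
Take a fork.
By (F2) and (F3), $u\ne v$.
Consider the $2^k$ words in $xu\{u,v\}^ky$.
By (F1), the pieces $x$, $y$ and the first $u$ stand between the same relations as in $xuy$.
So none of these words is closed.
The intersection of two of them is $xwy$, where $w$ is a sequence of pieces $u,v,j$ with at least one $j$.
By (F1), the relations around a piece depend only on whether there is a $j$ to its left and whether there is one to its right.
Every combination of a piece with these two facts that can occur in $xwy$ occurs in one of the words of (F3).
So $xwy$ is closed, and Lemma~\ref{lem:fool} gives exponential growth.

Conversely, let the curve be exponential.
Then the critical gaps include $x_0\{u_0,v_0\}^*y_0$ with $u_0\ne v_0$ of equal length.
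The words $u_0v_0$ and $v_0u_0$ are incomparable under inclusion, and hence so are any two words in $\{u_0v_0,v_0u_0\}^r$.
For large $r$, two of these, $u_1$ and $v_1$, have the same relation.
Choose $\omega\ge1$ such that $R^\omega$ is idempotent for all relations $R$ on $V$, and set
\[
u_2=u_1^\omega,\quad v_2=v_1^\omega,\quad u=(u_2u_2u_2)^\omega,\quad v=(u_2v_2u_2)^\omega,\quad x=x_0u,\quad y=uy_0 .
\]
Then $E=M(u_2)=M(v_2)$ is idempotent and $J=(E\,M(u_2\cap v_2)\,E)^\omega$, which gives (F1).
The word $xuy$ is a gap, which gives (F2).
Each word in (F3) is the intersection of two incomparable critical gaps, obtained by replacing every $j$ by $u$ and every $j$ by $v$.
So it is closed by Lemma~\ref{lem:critical}(b).
\end{proof}

To find a fork, guess $M(x)$, $E$, $J$ and $M(y)$, and check the equations of (F1).
Conditions (F2) and (F3) then become a fixed Boolean combination of statements that $x$, $u$, $v$, $j$ or $y$ is closed between known relations.
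Guess the words letter by letter, with $u$ and $v$ in parallel, while computing their relations and running the automata of Lemma~\ref{lem:nfa}.
This takes space polynomial in $|V|$ and $m$.
By Savitch's theorem and Theorem~\ref{thm:trichotomy}, polynomial boundedness is in EXPSPACE.

\subsection{Lower bounds in Theorems~\ref{thm:complexity} and~\ref{thm:late}}

Fix a set $U$ of atoms and nonempty assignments $\pi_1,\dots,\pi_r$ to $U$ over $[0,D-1]$, called \emph{patterns}.
A total assignment to $U$ over $[0,n]$ has an \emph{error at $s$} if $[s,s+D-1]\subseteq[0,n]$ and it contains some pattern shifted by $s$.
It is \emph{clean} if it has no error.
Recognizing incorrect computations by guessing an error is the method of~\cite{ms}.
The next lemma is a variant of known hardness results for periodic formulas~\cite{marathe} (see~\cite{ioo} for steps in unary).
We prove it in the form that we need.

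\begin{lemma}\label{lem:patterns}
Let $L$ be in EXPSPACE.
From an input one can compute in polynomial time numbers $K=2^k$ and $D=2K$ and a list of patterns, with steps in binary, such that:
\begin{enumerate}[(a)]
\item clean assignments of unbounded length exist iff the input is in $L$;
\item there is a clean assignment with $K2^K$ steps;
\item $\pi_1=\{\T p_0,\T q_0\}$, and the atoms $p,q$ occur in no other pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine that decides $L$ in exponential space.
Choose $k\ge2$, polynomial in the input length, such that the machine stays within cells $1,\dots,K-2$ and halts in fewer than $2^K$ steps.
Configurations are words of length $K$, and halting configurations repeat.
A function $\mathit{next}$ determines each symbol from three adjacent symbols of the previous configuration.
Besides $p$ and $q$, the atoms of $U$ code a $k$-bit column $c$, a symbol $s$, and bits $b,e,o$.
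We require for all $t$:
\begin{enumerate}[1.]
\item $c_{t+1}=c_t+1$ modulo $K$, and $b_{t+K}=b_t\oplus e_t$.
\item If $c_t=0$, then $e_t=1$.
If $c_t<K-1$, then $e_{t+1}=e_t\wedge b_t$ and $o_{t+1}=o_t$.
If $c_t=K-1$, then $o_t=e_t\wedge b_t$.
\item If $c_t\in\{0,K-1\}$, then $s_t$ is blank.
Otherwise $s_{t+K}$ is symbol number $c_t$ of the initial configuration if $o_t=1$, and $\mathit{next}(s_{t-1},s_t,s_{t+1})$ if $o_t=0$.
\item $s_t$ codes a symbol without the rejecting state, and $p_t$ and $q_t$ are not both true.
\end{enumerate}
Each requirement is a conjunction of polynomially many implications whose premise fixes some bits of $c_t$ and whose conclusion involves a constant number of atoms.
So it has a polynomial conjunctive normal form over at most $K+2\le D$ steps.
The patterns are the negated nontrivial clauses, shifted to start at step $0$.
A clean assignment satisfies all requirements, except possibly within its last $D$ steps.

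The columns divide time into rows of $K$ steps.
The bits $b$ of successive rows count modulo $2^K$, with carries $e$, and $o$ marks the row with the maximal count.
The next $2^K$ rows hold the computation from the initial configuration.
If the machine rejects, requirement~4 therefore bounds the length of clean assignments.
If it accepts, the computation can be repeated forever.
For (b), take blank rows with counts $0,\dots,2^K-1$.
\end{proof}

Repeating the last pattern, we may assume that $r+2$ is a power of two.
We define a flat program $\Pi$ over $U$, an atom $z$, and \emph{work atoms} that code numbers $i\in[0,r+1]$ and $j\in[0,D-1]$.
Its static conditions are:
\begin{itemize}
\item if $i=0$ then $j=0$, and if $i=r+1$ then $j=D-1$;
\item if $z$ is true and $1\le i\le r$, then $U$ satisfies the literals that $\pi_i$ has at step $j$.
\end{itemize}
Its other conditions are:
\begin{itemize}
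\item $z=z'$;
\item if $i'=0$, then $j=0$ and $i\ne r+1$;
\item if $j'=D-1$, then $i=r+1$;
\item if $i'\ne0$ and $j'\ne D-1$, then $i=i'$ and $j=j'+1$.
\end{itemize}
All of these have polynomial conjunctive normal forms.
In particular, the second needs one clause per literal of a pattern.

A state is \emph{waiting} if all work atoms are false, and \emph{done} if all are true.
A path may wait, then run one \emph{check} $(i,0),\dots,(i,D-1)$, and is done from then on.
If $z$ is true, a full check starting at $s$ is possible exactly when there is an error at $s$.
If $z$ is false, it is always possible.
Every node has a predecessor and a successor, since $U$ can be chosen afresh at each step.
So $\Pi$ is internal.

\begin{lemma}\label{lem:bounded}
If every total assignment to $U$ with $\ell$ steps has an error, then $\Pi$ has no gap of degree above $\ell+2D$.
\end{lemma}

\begin{proof}
Let $\alpha$ be an assignment over $[0,n]$ whose factors with at most $\ell+2D+1$ letters are closed.
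Let $\co\sigma\notin\alpha$ and $\beta=\alpha\cup\{\sigma\}$.
We have to find a trace containing $\beta$.

In $\alpha$, the atom $z$ has one value everywhere or is unassigned everywhere.
So all $z$-literals of $\beta$ have the same sign.
Moreover, on each interval of at most $\ell+2D+1$ steps there is a trace that contains the corresponding part of $\beta$ and agrees with this sign.
Indeed, if $\sigma$ is a $z$-literal outside the interval, we apply closedness to a copy of it inside.

If $\beta$ has no positive work literal, take a trace that always waits.
If it has no negative one, take a trace that is always done.
Otherwise let $t^+$ be the first step with a positive work literal, and $t^-$ the last step with a negative one.

We claim that $t^-<t^++D$.
Suppose not.
At least one of the two literals is in $\alpha$.
If the positive one is, then closedness makes all work atoms true in $\alpha$ at step $t^++D$, and then at all later steps.
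If the negative one is, they are all false in $\alpha$ at $t^--D$ and at all earlier steps.
Either way $\beta$ has a complementary pair, which is impossible.

If $t^+-t^->\ell$, complete the values of $U$ and $z$ in $\beta$, keeping $z$ constant.
The steps strictly between $t^-$ and $t^+$ contain an error.
The trace that waits until this error, checks it, and is then done contains $\beta$.

Otherwise, take a trace as above on $W=[t^--D,\,t^++D]\cap[0,n]$.
By the claim, $W$ contains $t^-$ and $t^+$.
The trace is not done at $t^-$, so it starts in a waiting state unless $W$ starts at $0$.
It is not waiting at $t^+$, so it ends in a done state unless $W$ ends at $n$.
Extend it by waiting states on the left and done states on the right, with $U$ as required by $\beta$.
All work literals of $\beta$ left of $W$ are negative, and all right of $W$ are positive.
So the result contains $\beta$.
\end{proof}

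\begin{lemma}\label{lem:many}
If there is a clean assignment over $[0,n]$ with $n>D$, then $f_\Pi(n)\ge2^{n-D}/(m(n+1)^2)$.
\end{lemma}

\begin{proof}
Making exactly one of $p,q$ true at each step in $[1,n-D]$ gives $2^{n-D}$ clean assignments $w$.
Let $\mathcal P_w$ be the set of traces that contain $w$, have $z$ false, wait at step $0$ and are done at step $n$.
Let $\alpha_w$ be their intersection without the $z$-literals.
A trace containing $\alpha_w$ runs a full check, so it has $z$ false because $w$ is clean.
Thus $\alpha_w$ is not closed.

Let $w$ and $w'$ differ at step $s$.
Then $\alpha_w\cap\alpha_{w'}$ leaves $p_s$ and $q_s$ unassigned.
Consider the trace that has $z$ true, follows $w$ except that $p_s$ and $q_s$ are both true, and checks $\pi_1$ from step $s$.
Its work atoms are those of a trace in $\mathcal P_w$, so it contains $\alpha_w\cap\alpha_{w'}$.
Therefore $\alpha_w\cap\alpha_{w'}$ is the intersection of this trace with all traces in $\mathcal P_w\cup\mathcal P_{w'}$, and is closed.
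Now apply Lemma~\ref{lem:fool}.
\end{proof}

By Lemmas~\ref{lem:patterns}--\ref{lem:many}, $f_\Pi$ is exponential if the input is in $L$, and bounded otherwise.
Since EXPSPACE is closed under complement, this completes the proof of Theorem~\ref{thm:complexity}.

For Theorem~\ref{thm:late}, use a machine that rejects at once, and let $k$ grow.
Then $m=\Theta(k)$, the program has size polynomial in $k$, and its curve is bounded.
Lemma~\ref{lem:many} with $n=2^K$ shows that the final value is at least $2^{\Omega(2^K)}$, where $K=2^k$.
If $d$ is the largest degree of a gap, this value is at most $3^{m(d+1)}$.
So the curve still increases at $d=\Omega(2^K/m)$.\qed

\subsection{Planning encodings}

\begin{proof}[Proof of Theorem~\ref{thm:idling}]
If all gaps have degree at most $1$, the first alternative holds.
Otherwise let $w=w_0\dots w_n$ be a gap with $n\ge2$.
Let $w_1^\circ$ consist of the fluent literals of $w_1$ and the negative literals of all actions.

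Consider any factor $u$ of $w$ that includes position $1$, and let $\hat u$ arise by inserting $w_1^\circ$ after that position.
By (a) and (b), the traces containing $\hat u$ are exactly those that arise from traces containing $u$ by inserting $X^\circ$ after the state $X$ at that position.
Hence $\hat u$ is closed iff $u$ is.
Applying this to $w$, $w_0\dots w_{n-1}$ and $w_1\dots w_n$ shows that $\hat w$ is a gap of degree $n+1$.
So there are gaps of all large degrees, and Proposition~\ref{prop:sum} gives the second alternative.

For the last claim, let $w=w_1\dots w_n$ be a gap of degree $n-1$.
By (a) and (b), every core node has a core predecessor without actions.
Put such a predecessor before each trace containing $w_1\dots w_{n-1}$, and let $w_0$ be the intersection of these predecessors.
Then $w_0\dots w_{n-1}$ and $w_2\dots w_n$ are closed, while $w_0\dots w_n$ is not.
So this assignment, in which all actions are false at step $0$, triggers only valid nogoods of degree at least $n-1$.
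\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Any further blocks stay on the table.
Let $n=2k+3$, and let round $i\in[1,k]$ consist of steps $2i+1$ and $2i+2$.
For $w\in\{0,1\}^k$, let $\mathcal P_w$ be the set of traces of the following form.
\begin{itemize}
\item Start in $S_0$, without an action.
\item Reach $S_{ab}$ by \texttt{pick\_up(a)}, \texttt{stack(a,b)}, or $S_{bc}$ by \texttt{pick\_up(b)}, \texttt{stack(b,c)}.
\item In round $i$, idle twice or execute both actions of type $w_i$.
The latter is possible in $S_{ab}$ for type $0$, and in $S_{bc}$ for type $1$.
\item Idle at step $n$.
\end{itemize}
Let $Y$ be the state produced by \texttt{pick\_up(b)} in $S_0$.
Let $\alpha_w$ be the intersection of $\mathcal P_w$, with its last letter further intersected with $Y$.

A trace containing $\alpha_w$ starts in $S_0$.
Its hand is occupied at step $1$ and empty at all even steps.
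Before step $n$, it uses at each step only actions that some trace in $\mathcal P_w$ uses there.
So it is in $S_{ab}$ or $S_{bc}$ at step $2$.
In each round it executes both actions or none, because the second requires the first and the hand must be empty afterwards.
Hence it is in $S_{ab}$ or $S_{bc}$ at step $n-1$, where \texttt{pick\_up(b)} is not applicable.
But $\alpha_w$ does not exclude this action at step $n$, so it is not closed.

Now let $w_i=0$ and $w'_i=1$.
Let $\tau$ be the trace that reaches $S_{ab}$ at step $2$, executes \texttt{unstack(a,b)} and \texttt{put\_down(a)} in round $i$, executes \texttt{pick\_up(b)} at step $n$, and idles otherwise.
It ends in $Y$.
Each of its literals before step $n$ occurs in some trace of $\mathcal P_w\cup\mathcal P_{w'}$.
Indeed, up to step $2i+1$ it follows a trace of $\mathcal P_w$.
Afterwards, the occurrence of \texttt{put\_down(a)} is shared with a trace of $\mathcal P_{w'}$, and every other literal is shared with a trace idling in $S_{ab}$ or in $S_{bc}$.
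So $\alpha_w\cap\alpha_{w'}$ is the intersection of $\mathcal P_w\cup\mathcal P_{w'}\cup\{\tau\}$, and is closed.

All literals in $\cl(\alpha_w)\setminus\alpha_w$ have step $n$.
So $\alpha_w$ triggers valid nogoods only at literals of step $n$.
A nogood has at most one shift in $[0,n]$ with such literals, and at most $m$ of them.
By the first part of Lemma~\ref{lem:fool}, at least $2^k/m$ nogoods are needed.
As $f_\Pi$ is monotone, the bound follows for all horizons.
\end{proof}

\subsection{Auxiliary atoms}

\begin{proof}[Proof of Theorem~\ref{thm:translation}]
Given a path of $\Pi$ and $c=0$ at its start, the conditions determine the new atoms step by step and can always be met.
Likewise, a two-way infinite path lifts uniquely once a step with $c=0$ is chosen.
This gives the bijections.
If $\Pi$ is internal wrt $I$, then every path of positive length starting in $I$ is a trace.
So the same holds for $\kappa(\Pi)$ and $I\cup I_0$, which implies that $\kappa(\Pi)$ is internal wrt $I\cup I_0$.

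Let $\alpha$ be an assignment over $[0,n]$ that contains $I_0$ at step $0$ and triggers no valid nogood of degree below $2N$.
Then all its factors with at most $2N$ letters are closed.
Otherwise, some such factor $\beta$ and some $\sigma$ with $\co\sigma\notin\beta$ would give a valid nogood $\beta\cup\{\sigma\}$, triggered at $\sigma$.
We show that $\alpha$ is closed, and may assume $n\ge2N$.
By closedness on adjacent steps, $\alpha$ assigns the clock everywhere.

Cut $[0,n]$ into periods $B_i=[iN,(i+1)N-1]\cap[0,n]$ for $i\in[0,r]$, of which only the last can be short.
For $i<r$, an \emph{$i$-piece} is a trace on $B_i\cup B_{i+1}$ that contains that part of $\alpha$.
Let $0<i<r$.
For each $(i-1)$-piece there is an $i$-piece with the same state at step $iN$, and conversely.
To see this, let the given piece have the original state $x$ at step $iN$.
It contains $\T h_{iN+x}$, so $\F h_{iN+x}\notin\alpha$.
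By closedness, some piece of the other kind contains $\T h_{iN+x}$ too.
That piece has the original state $x$ at step $iN$, which determines the new atoms there.

Now let $\co\sigma\notin\alpha$.
Let $i$ be the period of $\sigma$, or $r-1$ if that period is $r$.
Choose an $i$-piece $p_i$ containing $\sigma$.
Moving left and right, choose $p_0,\dots,p_{r-1}$ such that $p_{j-1}$ and $p_j$ agree at step $jN$.
Follow $p_j$ on $B_j$ for $j<r$, and $p_{r-1}$ also on $B_r$.
This is a trace containing $\alpha\cup\{\sigma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atoms}]
Let $\Pi$ have $l$-bit registers $x,y,e$ and an atom $h$.
Require $x=x'$ and, statically, $e=x\oplus y$ and $h\Leftrightarrow e=0$.
So $x$ is constant, $y$ is free, and $h$ tells whether they are equal.
Every node has a loop, so $\Pi$ is internal.
Let a set of valid nogoods of $\Pi^*$ of degree at most $d$ be complete wrt $I$.

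Consider a horizon with three phases.
In the first and the last, $y$ runs through all $2^l$ values.
In the middle phase, whose steps we number $0,\dots,n$, we have $y=0$.
For a nonempty set $S$ of values, let $\gamma_S$ consist of these values of $y$, of $I$ at the initial step, and of $\F h$ at the steps of the first phase with $y\notin S$.
The values of $x$ in the traces of $\Pi^*$ containing $\gamma_S$ are exactly those in $S$.
Let $\alpha_S=\cl(\gamma_S)$, and let $W$ be an interval of $d+1$ steps at the center of the middle phase.

First, the restriction of $\alpha_S$ to $W$ determines $S$.
Suppose that $\alpha_S$ and $\alpha_{S'}$ agree on $W$.
Follow $\alpha_S$ up to $W$ and $\alpha_{S'}$ from there on.
All factors of the result with at most $d+1$ letters are closed, so by completeness it is closed.
For $s\in S'$, it does not contain $\F h$ at the step of the last phase with $y=s$.
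So it lies in a trace with $x=s$, and the first phase gives $s\in S$.
By symmetry, $S=S'$.

Second, for large $n$ there are few such restrictions.
Let $G_s$ be the subgraph of the core of $\Pi^*$ induced by the states with $x=s$, $y=0$ and the corresponding values of $e$ and $h$.
It has at most $2^k$ nodes.
A node $X$ of $G_s$ occurs at middle step $t$ of a trace containing $\gamma_S$ iff $G_s$ has a walk of length $t$ from a certain set to $X$, and one of length $n-t$ from $X$ to another set.
These two sets do not depend on $n$.
A walk of length at least $2^k$ contains a cycle of length at most $2^k$, which can be repeated.
Hence, above some threshold, each of these sets of walk lengths is a union of residue classes with moduli at most $2^k$.

Choose $n$ such that $t$ and $n-t$ exceed all these finitely many thresholds for $t\in W$.
Then the steps of $W$ at which a given atom takes a given value, in some trace containing $\gamma_S$, are described by a union of residue classes with moduli at most $4^k$.
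There are at most $16^k$ such classes, and these unions determine $\alpha_S$ on $W$.
Therefore
\[
2^{2^l}-1\;\le\;2^{\,2(3l+1+k)\,16^k},
\]
which gives $k\ge l/4-O(\log l)$.
\end{proof}

\end{document}
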